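\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sh}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\eds}{\epsilon_{\mathrm{ds}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Adv-SSL beyond Zero Risk: A Sharp Regularization Threshold\\ and Optimal One-Shot Transfer}
\author{Claude}
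\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many self-supervised methods prevent collapse by pulling a covariance matrix towards the identity. For one of them, Adv-SSL, Duan, Jiao, Lin, Ma and Yang bounded the downstream classification error in terms of both sample sizes. Their analysis needs the population risk to vanish, which under their assumptions is impossible when the embedding dimension $d^*$ exceeds the number of classes $K$. We prove a guarantee for the same estimator that covers every $d^*\ge K$ and all class proportions, provided that the regularization weight lies below an explicit threshold. The threshold is exact for the formation of class clusters. Below it, one label per class suffices, and $n_s$ unlabeled images with $m$ augmentations contribute an error $O(m/n_s)$, which is minimax optimal. In the original zero-risk setting every weight is allowed. There, with the original network sizes, we multiply the exponent of $n_s$ by at least $16$ and remove the term depending on the number of labels.
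\end{abstract}

\section{Introduction}

Unlabeled images are plentiful and labels are scarce. The purpose of pretraining is to turn the former into a representation on which a later classification task can be solved with very few of the latter.

Self-supervised methods train an encoder to agree on two augmented views of an image. They exclude the constant encoder in one of three ways: by negative pairs \cite{simclr,spectral}, by an asymmetric architecture \cite{byol}, or by a penalty on second moments \cite{barlow,vicreg,beyond}. Adv-SSL, due to Duan, Jiao, Lin, Ma and Yang \cite{duan}, is of the third kind. For an encoder $f:[0,1]^d\to\R^{d^*}$ and two views $\x_1,\x_2$ of one image, its population risk is
\begin{equation}\label{eq:risk}
\cL(f)=\underbrace{\E\|f(\x_1)-f(\x_2)\|^2}_{\cL_{\rm align}(f)}+\lambda\underbrace{\big\|\E f(\x_1)f(\x_2)^\top-I\big\|_F^2}_{\cR(f)} .
\end{equation}
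With $n_s$ unlabeled images and $n_t(k)$ labeled images of class $k$, Theorem~1 of \cite{duan} bounds the expected error of a linear probe by a multiple of
\begin{equation}\label{eq:old}
(1-\sigma)+n_s^{-\frac{\min\{\alpha,\epsilon_\cA,\eds\}}{32(\alpha+d+1)}}+\frac1{\min_k\sqrt{n_t(k)}} .
\end{equation}
Here $\alpha$ is the smoothness of the optimal encoder, $\sigma$ and $\epsilon_\cA$ measure the quality of the augmentations, and $\eds$ measures the closeness of the two domains.

This result leaves two issues open. First, the bound is weak: its exponent deteriorates with $d$, and its last term is constant for a fixed number of labels. Second, the proof drives $\cL$ to zero. An encoder that clusters $K$ classes has a second-moment matrix of rank essentially $K$, so zero risk requires $d^*\le K$, whereas the experiments in \cite{duan} use $d^*=512$ with $K\le200$. When $d^*>K$, the penalty rewards the encoder for splitting classes in order to fill the unused directions. \emph{When do the classes form clusters in spite of this reward? How many unlabeled and labeled images are then needed?}

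Two lines of research bear on these questions. One describes population minimizers spectrally, including the dependence of their rank on the loss weights \cite{spectral,balestriero,chapman}. The other gives sample-level bounds for other objectives or for a given representation \cite{arora,lei,dm,flow,luthra,oberman}. We know of no result in either line that improves \eqref{eq:old} for the Adv-SSL estimator.

In this paper we answer both questions. We show that the augmentations considered in \cite{duan} satisfy a Poincar\'e inequality with constant $m$, the number of augmentations. This determines how much alignment it costs to split a class. A suitable choice of the adversary's matrix bounds how much penalty the split can save. Comparing the two quantities gives the threshold, and making the comparison on the sample gives the fast rate.

\subsection{Contributions}
\begin{itemize}
\item We prove an end-to-end bound that does not require zero risk (Theorem~\ref{thm:main}). It holds for all $d^*\ge K$ when $\lambda\omega<1$, with $\omega$ given in \eqref{eq:omega}. It needs one label per class, and its sampling term is $O(m/n_s)$ for networks of fixed size.
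\item In the setting of \cite{duan} we improve \eqref{eq:old} for every $\lambda>0$ (Corollary~\ref{cor:source}).
\item We show that clustering can fail whenever $\lambda\omega>1$, and that the constant $1$ cannot be increased in the error bound either (Theorem~\ref{thm:threshold}). We also prove a minimax lower bound (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, applied entrywise to vectors. The Euclidean norm is $\|\cdot\|$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. The $1$-Wasserstein distance is $\mathcal W$. Throughout, $K,m,d^*,n_s\ge2$, $0<B_1<B_2$, and
\[
\Sh=\{v\in\R^{d^*}:B_1\le\|v\|\le B_2\}.
\]

\begin{definition}[ReLU networks \cite{jiao,duan}]
The class $\cF=\mathcal{NN}(W,L,\cK,B_1,B_2)$ consists of the maps $f:[0,1]^d\to\Sh$ of the form $f(x)=H_Lh_L$, where $h_0=x$ and $h_{l+1}=(H_lh_l+b_l)_+$, with hidden widths at most $W$ and
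\[
\|H_L\|_\infty\prod_{l=0}^{L-1}\max\{\|(H_l,b_l)\|_\infty,1\}\le\cK .
\]
\end{definition}
Each coordinate of such a map is $\cK$-Lipschitz. We take $L\ge2$ and $\cK\ge1$, and measure the size of $\cF$ by
\[
\cC=\min\big\{W(d+LW)\log(L\cK),\ \cK^2(L+\log d)\log^3n_s\big\}.
\]
The second entry does not involve the width.

\subsection{Organization}
Section~\ref{sec:method} recalls Adv-SSL. Section~\ref{sec:theory} states the results, Section~\ref{sec:compare} compares them with \eqref{eq:old}, and Section~\ref{sec:conclusion} concludes. The appendices contain related work, a discussion of the assumptions, and the proofs.

\section{Adversarial Self-Supervised Representation Learning}\label{sec:method}

\subsection{Notations}
A source image $x\in[0,1]^d$ has an unobserved class $y\in[K]$, with probabilities $p=(p_1,\dots,p_K)$ and conditional laws $\P_s(k)$. We assume $p_{\min}=\min_kp_k>0$. The target law $\P_t$ has conditional laws $\P_t(k)$ and arbitrary class probabilities. The domain shift is
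\[
\epsilon_1=\max_k\mathcal W\big(\P_s(k),\P_t(k)\big).
\]
The augmentations form a list $\cA=(A_1,\dots,A_m)$. The views of $x$ are the points $A_i(x)$, and $\x_1,\x_2$ are two of them, with indices drawn independently and uniformly.

The sample $\widetilde D_s$ contains one pair of views for each of $n_s$ independent source images. The independent sample $\widetilde D_t$ contains one labeled pair for each of $n_t(k)$ independent images from $\P_t(k)$, $k\in[K]$. We condition on these counts and put $n_t=\sum_kn_t(k)$.

\subsection{Adversarial self-supervised learning}
Let $\widehat\cL_{\rm align}(f)$ and $\widehat\Sigma(f)$ be the averages of $\|f(\x_1)-f(\x_2)\|^2$ and $f(\x_1)f(\x_2)^\top$ over $\widetilde D_s$, and let $\widehat\cR(f)=\|\widehat\Sigma(f)-I\|_F^2$. The Adv-SSL estimator is any measurable choice
\begin{equation}\label{eq:erm}
\hat f\in\mathop{\rm arg\,min}_{f\in\cF}\ \max_{\|G\|_F^2\le\widehat\cR(f)}\Big\{\widehat\cL_{\rm align}(f)+\lambda\big\langle\widehat\Sigma(f)-I,G\big\rangle\Big\}.
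\end{equation}
The inner maximum equals $\widehat\cL_{\rm align}(f)+\lambda\widehat\cR(f)$.

\section{End-to-End Theoretical Guarantee}\label{sec:theory}

\subsection{Problem formulation}
We use the probe of \cite{duan}. The template $\hat\mu_t(k)$ is the mean of $f$ over the $2n_t(k)$ labeled views of class $k$, and
\[
Q_f(x)=\mathop{\rm arg\,max}_{k\in[K]}\hat\mu_t(k)^\top f(x),\qquad \Err(Q_f)=\P_t\{Q_f(x)\ne y\}.
\]
We measure clustering by the within-class variance in the source domain,
\[
\Var(f)=\E\big\|f(\x_1)-\E[f(\x_1)\mid y]\big\|^2 .
\]

\subsection{Theoretical limitation induced by zero risk}
Suppose that an encoder sends all views of class $k$ to one vector $v_k$. Under class probabilities $\pi$, its penalty and the smallest such penalty are
\[
\cR_\pi(v)=\Big\|\sum_k\pi_kv_kv_k^\top-I\Big\|_F^2,\qquad \cR^\circ(\pi)=\min_{v\in\Sh^K}\cR_\pi(v).
\]
We call a minimizer of $\cR_p$ over $\Sh^K$ an \emph{ideal configuration}. A configuration is \emph{separating} if $v_k^\top(v_k-v_l)>0$ for all $k\ne l$, which means that the probe classifies it correctly.

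For $d^*\ge K$, let $e_k(\pi)$ be the point of $[\pi_kB_1^2,\pi_kB_2^2]$ nearest to $1$. Put $e_+=\max_ke_k$. Put $e_-=\min_ke_k$ if $d^*=K$, and $e_-=0$ if $d^*>K$. Define
\begin{equation}\label{eq:omega}
\omega(\pi)=me_+(\pi)-(m-1)e_-(\pi)-1 .
\end{equation}
When the argument is omitted, it is $p$.

\begin{proposition}\label{prop:ideal}
(i) Let $d^*\ge K$ and all $\pi_k>0$. Then $\cR^\circ(\pi)=d^*-K+\sum_k(e_k(\pi)-1)^2$. The minimizers are the orthogonal configurations with $\pi_k\|v_k\|^2=e_k(\pi)$, and they are separating.

(ii) For any $d^*$, if $\cR^\circ(p)=0$ and $(p_k+p_l)B_1^2>1$ for all $k\neq l$, then every ideal configuration is separating.
\end{proposition}

A perfectly clustered encoder thus has risk at least $\lambda(d^*-K)$. For $d^*>K$, a bound on the error in terms of $\cL(\hat f)$ therefore cannot show that the error of such an encoder is small. We will instead control the alignment by the excess of the objective over $\lambda\cR^\circ$.

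\subsection{Assumptions}
\begin{assumption}\label{as:lip}
Each $A_i$ is an $M$-Lipschitz map of $[0,1]^d$ into itself, and $A_1$ is the identity.
\end{assumption}

\begin{assumption}\label{as:aug}
There are $\sigma\in(0,1]$, $\delta\ge0$, $\gamma>0$ and measurable sets $\widetilde C(1),\dots,\widetilde C(K)$, called the main parts, such that:
(i) $\P_s(k)(\widetilde C(k))\ge\sigma$;
(ii) $\min_{i,j}\|A_i(x)-A_j(x')\|\le\delta$ whenever $x,x'\in\widetilde C(k)$;
(iii) $\min_{i,j}\|A_i(x)-A_j(x')\|\ge\gamma$ whenever $x\in\widetilde C(k)$, $x'\in\widetilde C(l)$ and $k\ne l$.
\end{assumption}
Conditions (i) and (ii) define a $(\sigma,\delta)$-augmentation \cite{huang}. Unlike \cite{duan}, we impose them on the source domain only. Condition (iii) replaces the existence of a smooth encoder with zero risk.

\begin{assumption}\label{as:reg}
We have $0<\lambda\le\Lambda$, and one of the following holds:
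\begin{itemize}
\item[(a)] $d^*\ge K$ and $\lambda\omega\le1-\tau$ for some $\tau\in(0,1]$;
\item[(b)] $\cR^\circ(p)=0$ and every ideal configuration is separating.
\end{itemize}
\end{assumption}

For the comparison with \cite{duan}, we say that a sequence of problems indexed by $n_s$ is in the \emph{zero-risk setting} if the following hold. The parameters $d,d^*,p,m,M,\lambda,B_1,B_2$ are fixed. Assumptions~\ref{as:lip} and \ref{as:aug}(i)--(ii) hold, and for some $\epsilon_\cA,\eds>0$,
\[
\sigma\to1,\qquad \delta\lesssim n_s^{-\frac{\epsilon_\cA+d+1}{2(\alpha+d+1)}},\qquad \epsilon_1\lesssim n_s^{-\frac{\eds+d+1}{2(\alpha+d+1)}} .
\]
Finally, $\cL(f^*)=0$ for some $\Sh$-valued $f^*$ whose coordinates lie in a fixed $\alpha$-H\"older ball. The proof of \eqref{eq:old} uses all of these conditions; see Appendix~\ref{app:assumptions}.

\begin{proposition}\label{prop:source}
In the zero-risk setting, $\cR^\circ(p)=0$, and hence $d^*\le K$. If every ideal configuration is separating, then, after null sets are removed from the main parts, Assumption~\ref{as:aug}(iii) holds for large $n_s$ with a fixed $\gamma>0$.
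\end{proposition}

\subsection{End-to-end theoretical guarantee}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:reg} hold. Put $\chi=1$ in case (a) and $\chi=0$ in case (b). In case (a) with $d^*=K$, suppose also that $n_s\ge m^3$. There are $W_0,\cK_0$ depending only on $(K,\gamma,d,d^*,B_1,B_2)$, and $c_0,C>0$ depending only on $(p,d^*,B_1,B_2,\Lambda,\tau)$, with the following property. If $W\ge W_0$, $L\ge2$, $\cK\ge\cK_0$, $\cK\delta\le c_0$ and $n_t(k)\ge1$ for all $k$, then
\begin{align}
\E\,\Err(Q_{\hat f})&\le C\Big\{\Big(m+\frac1\lambda\Big)(1-\sigma)+\frac{m\,\cC}{n_s}+\chi(\cK\delta)^2+M\cK\epsilon_1\Big\},\label{eq:main}\\
\E\,\Var(\hat f)&\le C\Big\{\Big(m+\frac1\lambda\Big)(1-\sigma)+\frac{m\,\cC}{n_s}+(\cK\delta)^2\Big\}.\label{eq:var}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:source}
In the zero-risk setting, suppose that $d^*\ge K$ or, more generally, that every ideal configuration is separating. Fix $L\ge2$ and let all $n_t(k)\ge1$. The following hold for large $n_s$.

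(i) With the sizes $W\gtrsim n_s^{\frac{2d+\alpha}{4(\alpha+d+1)}}$ and $\cK\asymp n_s^{\frac{d+1}{2(\alpha+d+1)}}$ of \cite{duan},
\[
\E\,\Err(Q_{\hat f})\lesssim(1-\sigma)+n_s^{-\frac{\alpha}{\alpha+d+1}}\log^3n_s+n_s^{-\frac{\eds}{2(\alpha+d+1)}} .
\]
(ii) With $W$ and $\cK$ fixed and large enough,
\[
\E\,\Err(Q_{\hat f})\lesssim(1-\sigma)+n_s^{-1}+\epsilon_1 .
\]
If only $\cK$ is fixed, the same bound holds for all $W\ge W_0$ with $n_s^{-1}\log^3n_s$ in place of $n_s^{-1}$.
\end{corollary}

The next two theorems show that the threshold and the rate are sharp.

\begin{theorem}\label{thm:threshold}
Fix any $p,m,B_1,B_2$, any $d^*\ge K$, any $n_t(k)\ge1$ and any $\lambda$ with $\lambda\omega>1$. There is a problem satisfying Assumptions~\ref{as:lip} and \ref{as:aug} with $\sigma=1$ and $\delta=\epsilon_1=0$ such that, for all large $W,\cK$, all $L\ge2$ and every choice of minimizers,
\[
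\liminf_{n_s\to\infty}\E\,\Var(\hat f)>0 .
\]
If moreover $\lambda(e_+-1)>1$, and either $d^*>K$ or all $p_k$ are equal, the problem can be chosen so that also $\liminf_{n_s\to\infty}\E\,\Err(Q_{\hat f})>0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $p$, $m$, $\sigma\in(0,1]$ and $\epsilon\in[0,1]$. Consider all problems that satisfy Assumptions~\ref{as:lip} and \ref{as:aug} with $M=K$, $\gamma=1/K$, $\delta=0$, and have $\epsilon_1\le\epsilon$. For every rule that builds a classifier $\widehat Q$ from $(\widetilde D_s,\widetilde D_t)$ alone, one of these problems has
\[
\E\,\Err(\widehat Q)\ge\frac{p_{\min}}{96}\Big\{(1-\sigma)+\min\Big(1,\frac m{n_s+n_t}\Big)+\epsilon\Big\}.
\]
\end{theorem}

\paragraph{Interpretation of the threshold.}
For balanced classes with $d^*>K$ and $B_1^2\ge K$, the condition $\lambda\omega<1$ reads
\[
\lambda<\frac{K}{mB_1^2-K}.
\]
With the normalization $B_1^2\asymp d^*$, the admissible weights are therefore of order $K/(md^*)$. By \eqref{eq:var} and Theorem~\ref{thm:threshold}, $\lambda\omega=1$ is the exact worst-case threshold for clustering, for every choice of the parameters with $d^*\ge K$. For balanced classes with $d^*=K$ we have $\omega=e_+-1$, so there it is also the exact threshold for consistency of the probe.

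\paragraph{Sample complexity and one-shot learning.}
The bound \eqref{eq:main} does not depend on $n_t$. For fixed $m$, $\lambda$ and network size, and $n_t\le n_s$, it matches Theorem~\ref{thm:lower} in $1-\sigma$, $n_s$ and $\epsilon_1$. The input dimension affects the constants but not the exponent of $n_s$.

\paragraph{Dependence on $m$.}
For $\sigma=1$, $\delta=\epsilon_1=0$ and $m,n_t\le n_s$, both the upper and the lower bound are of order $m/n_s$. The corresponding factor in \cite{duan} is $m^2$, and it multiplies the middle term of \eqref{eq:old}.

\section{Comparison with Existing Guarantees}\label{sec:compare}
Table~\ref{tab} compares the bounds in the zero-risk setting. For the same networks, the exponent attached to $\alpha$ is multiplied by $32$ and the exponent attached to $\eds$ by $16$. The terms in $\epsilon_\cA$ and $n_t(k)$ disappear. Case (a) of Theorem~\ref{thm:main} has no counterpart in \cite{duan} when $\cR^\circ(p)>0$, and in particular when $d^*>K$.

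\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& Unlabeled sample & Augmentation & Domain shift & Labels\\
\midrule
\cite[Theorem 1]{duan} & $n_s^{-\alpha/(32D)}$ & $n_s^{-\epsilon_\cA/(32D)}$ & $n_s^{-\eds/(32D)}$ & $\max_kn_t(k)^{-1/2}$\\
Corollary~\ref{cor:source}(i) & $n_s^{-\alpha/D}\log^3n_s$ & none & $n_s^{-\eds/(2D)}$ & none\\
Corollary~\ref{cor:source}(ii) & $n_s^{-1}$ & none & $n_s^{-(\eds+d+1)/(2D)}$ & none\\
\bottomrule
\end{tabular}
\caption{Error terms other than $1-\sigma$, with $D=\alpha+d+1$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Adv-SSL does not need zero risk in order to transfer. Below the threshold $\lambda\omega=1$ it clusters the classes in every dimension $d^*\ge K$ and attains the optimal sampling rate with one label per class.

As in \cite{duan}, the results concern global minimizers and not the training algorithm. Some constants come from compactness, and $W_0,\cK_0$ may grow quickly with $d$ and $1/\gamma$. We have not shown that the term $(\cK\delta)^2$, or the factor multiplying $1-\sigma$, is necessary in \eqref{eq:main}. For $d^*>K$ and $e_+>1$, consistency of the probe remains open when $1/(me_+-1)\le\lambda\le1/(e_+-1)$.

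\appendix

\section{Related Works}
\paragraph{Self-supervised losses.}
The risk \eqref{eq:risk} descends from \cite{barlow,beyond}, and $\cR_\pi$ is a weighted form of the frame potential \cite{frames}. The fact that loss weights govern the rank of the optimal representation is known for VICReg \cite{balestriero,chapman}. An exact class-collapse threshold is known for a supervised contrastive loss with free embeddings \cite{lee}. Our threshold concerns a loss without labels, is uniform over $(\sigma,\delta)$-augmentations, and applies to the empirical minimizer over a network class.

\paragraph{Self-supervised theory.}
The route from alignment and separated centers to classification error is due to Huang et al.\ \cite{huang}. It was extended to domain shift in \cite{duan} and to other objectives in \cite{dm,flow}. Within-class variance has been bounded through the diameter \cite{chaos} or the spectral gap \cite{calder} of an augmentation graph. Lemma~\ref{lem:helly} obtains the constant from the $(\sigma,\delta)$ condition itself. Bounds with a term inversely proportional to the number of labels appear in \cite{luthra} for a given whitened representation, and in \cite{oberman} for transductive graph regularization. Our statistical step follows the optimistic-rate method of \cite{srebro}; rates of this kind were obtained for contrastive losses in \cite{lei}. That method is fast only when the loss is small, so we apply it to the alignment and the within-class variance, and not to the objective.

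\section{Additional Discussions on Assumptions}\label{app:assumptions}

\subsection{The hypotheses of the original theorem}
Assumption~2 of \cite{duan} is a partition condition whose role is to deduce $\cL(f^*)=0$. The deduction needs more than that condition when different images share views. For example, if $\cA$ consists of one constant map, all five assumptions of \cite{duan} can hold while all templates coincide. We have therefore taken $\cL(f^*)=0$ itself as the hypothesis.

The proof in \cite{duan} also uses that each image is one of its own views, that the latent classes partition the source domain, that $B_1$ is close to $B_2$, and that $d^*\ge K$. (Its Lemma~4 is stated for $d^*>K$, but its argument allows equality.) By Proposition~\ref{prop:source}, only $d^*=K$ then remains. Corollary~\ref{cor:source} covers this case for all $B_1<B_2$. By Proposition~\ref{prop:ideal}(ii), it also covers some cases with $d^*<K$.

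\subsection{Proof of Proposition~\ref{prop:ideal}}
Part (i) follows from the identity
\[
\cR_\pi(v)=d^*-K+\sum_k(\pi_k\|v_k\|^2-1)^2+\sum_{k\ne l}\pi_k\pi_l(v_k^\top v_l)^2 .
\]
For (ii), let $U$ have columns $\sqrt{p_k}v_k$. Then $UU^\top=I$, so $I_K-U^\top U$ is positive semidefinite. Its principal minors of orders one and two give
\[
p_kp_l(v_k^\top v_l)^2\le(1-p_kB_1^2)(1-p_lB_1^2)<p_kp_lB_1^4 .
\]
Hence $v_k^\top v_l<B_1^2\le\|v_k\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:source}}
The maps $f^*$ have a common modulus of continuity $\varpi$. Since $\cL_{\rm align}(f^*)=0$, we may delete null sets so that $f^*$ is constant on the views of each image in a main part. Pick $x_k\in\widetilde C(k)$ and put $v_k=f^*(x_k)$. By Assumption~\ref{as:aug}(ii), $f^*$ is within $\varpi(\delta)$ of $v_k$ on every view of $\widetilde C(k)$. Since $\cR(f^*)=0$,
\[
\sqrt{\cR_p(v)}\le2B_2\varpi(\delta)+2B_2^2(1-\sigma)\longrightarrow0 .
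\]
Thus $\cR^\circ(p)=0$. The identity matrix is then a sum of $K$ matrices of rank one, so $d^*\le K$.

Every limit point of $v$ is ideal. If ideal configurations are separating, their vectors are distinct, and by compactness $\min_{k\ne l}\|v_k-v_l\|\ge2c$ for some $c>0$ and all large $n_s$. Eventually the values of $f^*$ on views of different main parts are then at least $c$ apart. Any $\gamma>0$ with $\varpi(\gamma)<c$ satisfies Assumption~\ref{as:aug}(iii). \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof sketch}
Lemma~\ref{lem:helly} gives each class a center, and bounds the spread around it by $m$ times the variance across views. Lemma~\ref{lem:probe} bounds the error when these centers are separating. Lemma~\ref{lem:dual} bounds the penalty that spreading can save. Lemma~\ref{lem:net} shows that $\cF$ realizes every clustered configuration exactly, so there is no approximation error. Lemma~\ref{lem:stat} transfers Lemma~\ref{lem:helly} to the sample with a multiplicative loss close to one, which preserves the threshold.

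Write $n=n_s$. In this appendix, $C$ and $\lesssim$ hide constants depending only on $(p,d^*,B_1,B_2,\Lambda,\tau)$. For $f\in\cF$ put
\[
g(x)=\frac1m\sum_if(A_i(x)),\qquad \nu(x)=\frac1m\sum_i\|f(A_i(x))-g(x)\|^2 ,
\]
and let $a=\E\nu(x)=\frac12\cL_{\rm align}(f)$ and $\zeta=\frac12\sqrt{d^*}\cK\delta$.

\subsection{Sufficient condition of small misclassification rate}

\begin{lemma}\label{lem:helly}
For every $f\in\cF$ there are centers $c_1,\dots,c_K$ with $\|c_k\|\le B_2$ such that
\begin{equation}\label{eq:views}
\max_i\|f(A_i(x))-c_k\|\le2\sqrt{m\nu(x)}+\zeta\qquad(x\in\widetilde C(k)),
\end{equation}
and, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:poincare}
V_c:=\E\|f(\x_1)-c_y\|^2\le(1+\eta)ma+2\zeta^2/\eta+4B_2^2(1-\sigma).
\end{equation}
\end{lemma}
\begin{proof}
If real numbers $t_1,\dots,t_m$ sum to zero, then $t_i^2\le(m-1)\sum_{i'\ne i}t_{i'}^2$, so $t_i^2\le\frac{m-1}m\sum_{i'}t_{i'}^2$. This is Samuelson's inequality \cite{samuelson}. Writing $\nu_j$ for the contribution of coordinate $j$ to $\nu$, we get
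\begin{equation}\label{eq:sam}
|f_j(A_i(x))-g_j(x)|\le\sqrt{(m-1)\nu_j(x)} .
\end{equation}
Fix $j$ and $k$. To each $x\in\widetilde C(k)$ attach the closed interval with center $g_j(x)$ and radius $\sqrt{(m-1)\nu_j(x)}+\cK\delta/2$. Any two of these intervals meet, by \eqref{eq:sam}, Assumption~\ref{as:aug}(ii) and the Lipschitz property. So the supremum of their left endpoints lies in all of them (Helly's theorem on the line). Take this number as the $j$th coordinate of $c_k$. Minkowski's inequality gives
\begin{equation}\label{eq:center}
\|g(x)-c_k\|\le\sqrt{(m-1)\nu(x)}+\zeta\qquad(x\in\widetilde C(k)).
\end{equation}
Since $\|g(x)\|\le B_2$, projecting $c_k$ onto the ball of radius $B_2$ preserves \eqref{eq:center}. Now \eqref{eq:views} follows from \eqref{eq:sam} and \eqref{eq:center}.

Finally, $V_c=a+\E\|g(x)-c_y\|^2$. The last integrand is at most $(1+\eta)(m-1)\nu(x)+2\zeta^2/\eta$ if $x\in\widetilde C(y)$, and at most $4B_2^2$ otherwise.
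\end{proof}

\begin{lemma}\label{lem:probe}
Suppose that the centers of $f$ satisfy $c_k^\top(c_k-c_l)\ge\varrho>0$ for all $k\ne l$. Put $r=\varrho/(16B_2)$. If $\zeta\le r/2$ and all $n_t(k)\ge1$, then
\[
\E_{\widetilde D_t}\Err(Q_f)\le\frac{K+1}r\Big\{\frac{2ma}{rp_{\min}}+2B_2(1-\sigma)+\sqrt{d^*}M\cK\epsilon_1\Big\}.
\]
\end{lemma}
\begin{proof}
Let $q$ be the quantity in braces, and put $\psi_k(x)=(\max_i\|f(A_i(x))-c_k\|-r)_+$. This function is at most $2B_2$ and is $\sqrt{d^*}M\cK$-Lipschitz. On $\widetilde C(k)$, \eqref{eq:views} and the inequality $(s-t)_+\le s^2/(4t)$ give
\[
\psi_k\le(2\sqrt{m\nu}-r/2)_+\le2m\nu/r .
\]
Integrating under $\P_s(k)$ and then using the definition of $\epsilon_1$, we obtain $\E_{\P_t(k)}\psi_k\le q$.

As $A_1$ is the identity, a test image of class $k$ has $\|f(x)-c_k\|>2r$ with probability at most $q/r$. Next, $\|\hat\mu_t(l)-c_l\|$ is at most $r$ plus the mean of $\psi_l$ over the labeled images of class $l$. So it exceeds $2r$ with probability at most $q/r$, whatever $n_t(l)$ is.

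Outside these $K+1$ events, $|\hat\mu_t(l)^\top f(x)-c_l^\top c_k|\le4B_2r=\varrho/4$ for every $l$. The margin condition then gives $Q_f(x)=k$.
\end{proof}

\subsection{The effect of minimaxing Adv-SSL}
The next lemma holds for an arbitrary law, so that we can apply it to the empirical one. Put $\vartheta(\pi)=e_+(\pi)-e_-(\pi)$, so that $\omega=m\vartheta+e_--1$.

\begin{lemma}\label{lem:dual}
Let $d^*\ge K$, let $f$ be $\Sh$-valued, and let $\Pi$ be any law of $(\x_1,\x_2,y)$ with class probabilities $\pi_k>0$. Put $\mu_k=\frac12\E_\Pi[f(\x_1)+f(\x_2)\mid y=k]$, $z_j=f(\x_j)-\mu_y$, and
\[
a_\Pi=\tfrac12\E_\Pi\|z_1-z_2\|^2,\qquad V=\tfrac12\E_\Pi(\|z_1\|^2+\|z_2\|^2),\qquad \Omega=\tfrac12\E_\Pi(z_1z_2^\top+z_2z_1^\top).
\]
If $\Omega\succeq-\xi I$ with $\xi\ge0$, then
\[
\big\|\E_\Pi f(\x_1)f(\x_2)^\top-I\big\|_F^2\ge\cR^\circ(\pi)+2(1-e_-(\pi))a_\Pi-2\vartheta(\pi)(V+d^*\xi).
\]
\end{lemma}
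\begin{proof}
In this proof $e_k,e_\pm,\vartheta$ are evaluated at $\pi$. Let $U$ have columns $\sqrt{\pi_k}\mu_k$, and let $S=UU^\top$. Since $\E_\Pi[z_1+z_2\mid y]=0$, the symmetric part of $\E_\Pi f(\x_1)f(\x_2)^\top$ is $S+\Omega$.

Take a polar decomposition $U=O(U^\top U)^{1/2}$ with $O^\top O=I_K$. Put $S^\circ=O\,\mathrm{diag}(e_k)O^\top$, and choose the adversary's matrix $G=S^\circ-I$. It is symmetric and $\|G\|_F^2=\cR^\circ(\pi)$. By convexity of the squared norm,
\begin{equation}\label{eq:convex}
\big\|\E_\Pi f(\x_1)f(\x_2)^\top-I\big\|_F^2\ge\cR^\circ(\pi)+2\langle G,S-S^\circ\rangle+2\langle G,\Omega\rangle .
\end{equation}
Let $V_k\ge0$ be the contribution of class $k$ to $V$, and put $t_k=\pi_k\|\mu_k\|^2+V_k$. Then $t_k/\pi_k$ is the mean of $\|f\|^2$ over the views of class $k$, so $t_k\in[\pi_kB_1^2,\pi_kB_2^2]$. As $e_k$ is the projection of $1$ onto this interval, $(e_k-1)(t_k-e_k)\ge0$. Therefore
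\[
\langle G,S-S^\circ\rangle=\sum_k(e_k-1)(t_k-V_k-e_k)\ge-(e_+-1)V .
\]
Also $\mathrm{tr}\,\Omega=V-a_\Pi$ and $0\preceq S^\circ-e_-I\preceq\vartheta I$. Hence
\[
\langle G,\Omega\rangle=(e_--1)\,\mathrm{tr}\,\Omega+\langle S^\circ-e_-I,\Omega\rangle\ge(e_--1)(V-a_\Pi)-d^*\vartheta\xi .
\]
Insert both bounds in \eqref{eq:convex}.
\end{proof}

\subsection{The approximation error and the statistical error}

\begin{lemma}\label{lem:net}
For $J\ge2$ and $\gamma>0$ there are $W_0,\cK_0$, depending only on $(J,\gamma,d,d^*,B_1,B_2)$, with the following property. Let $X_1,\dots,X_J\subseteq[0,1]^d$ be nonempty sets at mutual distance at least $\gamma$, and let $v_1,\dots,v_J\in\Sh$. If $W\ge W_0$, $\cK\ge\cK_0$ and $L\ge2$, then some $f\in\cF$ equals $v_j$ on $X_j$ for every $j$.
\end{lemma}
\begin{proof}
The function $u(x)=\sum_jj\,(1-2\,\mathrm{dist}(x,X_j)/\gamma)_+$ equals $j$ on $X_j$. Such functions are uniformly bounded and uniformly Lipschitz, so they form a totally bounded subset of $C([0,1]^d)$. Networks with one hidden ReLU layer are dense in this space \cite{leshno}. Hence there is a finite list of such networks, depending only on $(J,\gamma,d)$, that contains some $\tilde u$ with $\sup|\tilde u-u|\le1/4$.

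Any two points of $\Sh$ are joined inside $\Sh$ by a polygon whose number of segments is bounded in terms of $B_1/B_2$. Indeed, move radially to the outer sphere, follow chords of a great circle with angles at most $2\arccos(B_1/B_2)$, and move radially again. Let $\Gamma:\R\to\Sh$ equal $v_j$ on $[j-\frac14,j+\frac14]$, follow these polygons in the gaps with equal time per segment, and be constant on each side of $[1,J]$. Then $\Gamma(t)=v_1+\sum_i\beta_i(t-t_i)_+$, where the number of terms, the $\|\beta_i\|$ and the $|t_i|$ are bounded in terms of $(J,B_1,B_2)$.

So $\Gamma\circ\tilde u$ is an $\Sh$-valued network with two hidden layers, bounded width and bounded norm. The constant $v_1$ is produced by a unit with zero weights and bias one. Inserting identity layers after the second hidden layer raises the depth to $L$ without changing the function or the norm.
\end{proof}

Let $P$ be the source law of $(\x_1,\x_2,y)$ and $P_n$ its empirical version. The latent labels are used only in the analysis. Let $\Phi$ consist of the functions
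\[
\phi(\x_1,\x_2,y)=\|T_1f(\x_1)+T_2f(\x_2)-c_y\|,
\]
where $f\in\cF$, the $d^*\times d^*$ matrices satisfy $\|T_1\|_{\rm op}+\|T_2\|_{\rm op}\le1$, and $c_1,\dots,c_K$ are arbitrary vectors of norm at most $B_2$. For $\eta\in(0,1]$ define
\begin{equation}\label{eq:Z}
Z=\sup_{\phi\in\Phi}\max\big\{P\phi^2-(1+\eta)P_n\phi^2,\ P_n\phi^2-(1+\eta)P\phi^2,\ 0\big\}.
\end{equation}

\begin{lemma}\label{lem:stat}
We have $\E Z\lesssim\cC/n$, with a constant that also depends on $\eta$.
\end{lemma}
\begin{proof}
Let $N_1(t)$ be the largest covering number at radius $t$, in the maximum norm on $4n$ points, of the class of coordinates of members of $\cF$. Let $N_\Phi(t)$ be the analogous number for $\Phi$ on $2n$ triples. Covering the coordinates of $f$ and the finite-dimensional parameters $(T_1,T_2,c)$ separately gives
\[
\log N_\Phi(t)\le d^*\log N_1\big(t/(2\sqrt{d^*})\big)+C\log(4B_2/t),\qquad 0<t\le2B_2 .
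\]
Apply Lemma~\ref{lem:relative} below with $b=2B_2$. With the first bound of Lemma~\ref{lem:cover}, the integral there is $\lesssim W(d+LW)\log(L\cK)$. With the second, it is $\lesssim\cK^2(L+\log d)\log^3n$.
\end{proof}

\subsection{The proof of the primary theorem}
Take $f=\hat f$, with the centers $c_k$ of Lemma~\ref{lem:helly}. In \eqref{eq:Z}, take $\eta=\tau/\{4(7+d^*)(1+\Lambda)\}$ in case (a), and $\eta=1$ in case (b). Let $\hat p$ be the empirical class frequencies and $\Delta=\|\hat p-p\|_1$. Let $\hat\rho$ be the fraction of source images with $x\notin\widetilde C(y)$. Put
\[
\hat a=\tfrac12\widehat\cL_{\rm align}(\hat f),\qquad \widehat V_c=\tfrac12P_n\big(\|\hat f(\x_1)-c_y\|^2+\|\hat f(\x_2)-c_y\|^2\big),
\]
and collect the error terms in
\[
Y=(m+1/\lambda)\hat\rho+m(1-\sigma+Z+\Delta^2)+\chi\zeta^2 .
\]
Since $\E\hat\rho\le1-\sigma$ and $\E\Delta^2\le K/n$, Lemma~\ref{lem:stat} gives
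\begin{equation}\label{eq:EY}
\E Y\lesssim(m+1/\lambda)(1-\sigma)+m\cC/n+\chi(\cK\delta)^2 .
\end{equation}

\paragraph{Step 1: the Poincar\'e inequality on the sample.}
The functions $\frac12\|\hat f(\x_1)-\hat f(\x_2)\|$ and $\|\hat f(\x_j)-c_y\|$ belong to $\Phi$. Hence $a\le(1+\eta)\hat a+2Z$ and $\widehat V_c\le(1+\eta)V_c+Z$. By \eqref{eq:poincare} and $(1+\eta)^3\le1+7\eta$,
\begin{equation}\label{eq:empP}
\max\{V_c,\widehat V_c\}\le(1+7\eta)m\hat a+C(\zeta^2+1-\sigma+mZ).
\end{equation}

\paragraph{Step 2: comparison with a clustered encoder.}
Let $v$ minimize $\cR_{\hat p}$ over $\Sh^K$. By Assumption~\ref{as:aug}(iii) and Lemma~\ref{lem:net}, some $f_v\in\cF$ equals $v_k$ on all views of $\widetilde C(k)$, for every $k$. It satisfies
\[
\widehat\cL_{\rm align}(f_v)\le4B_2^2\hat\rho,\qquad \Big\|\widehat\Sigma(f_v)-\sum_k\hat p_kv_kv_k^\top\Big\|_F\le2B_2^2\hat\rho .
\]
As $\hat f$ minimizes the objective,
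\begin{equation}\label{eq:basic}
2\hat a+\lambda\widehat\cR(\hat f)\le\lambda\cR^\circ(\hat p)+C\hat\rho .
\end{equation}
By the triangle inequality we also have
\begin{equation}\label{eq:Rlip}
\sqrt{\cR^\circ(\hat p)}\le\sqrt{\cR^\circ(p)}+B_2^2\Delta .
\end{equation}

\paragraph{Step 3: the alignment is small.}
We show that $m\hat a\lesssim Y$ on an event $\cE$ with $\P(\cE^c)\lesssim1/n$. In case (b) this holds surely, by \eqref{eq:basic} and \eqref{eq:Rlip}. So consider case (a).

Let $\eta_0=\min\{1/2,\tau/(4\lambda me_+)\}$, and let $\cE$ be the event that $|\hat p_k-p_k|\le\eta_0p_k$ for all $k$. If $d^*>K$, then $\lambda me_+=\lambda\omega+\lambda\le1+\Lambda$, so $\eta_0\gtrsim1$. If $d^*=K$, then $e_+\le B_2^2$ gives $\eta_0\gtrsim1/m\ge n^{-1/3}$. In both cases Hoeffding's inequality yields
\[
\P(\cE^c)\le2K\exp(-2n\eta_0^2p_{\min}^2)\lesssim1/n .
\]
Work on $\cE$, and write $\hat e_-,\hat\vartheta,\hat\omega$ for the values at $\hat p$. As $e_k(\pi)$ is the median of $\pi_kB_1^2$, $1$ and $\pi_kB_2^2$, we have $|e_k(\hat p)-e_k|\le\eta_0e_k$. Thus $\hat\omega\le\omega+2\eta_0me_+$, and so
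\begin{equation}\label{eq:hatomega}
1-\lambda\hat\omega\ge\tau/2,\qquad \lambda m\hat\vartheta=\lambda\hat\omega+\lambda(1-\hat e_-)\le1+\Lambda .
\end{equation}

We apply Lemma~\ref{lem:dual} with $\Pi=P_n$, and use its notation. The empirical class means $\mu_k$ minimize the empirical squared distance, so $V\le\widehat V_c$. To bound $\Omega$ from below, fix a unit vector $u$ and put $\phi_\pm=\frac12|u^\top(z_1\pm z_2)|$. These functions lie in $\Phi$: take $T_1=\pm T_2=uu^\top/2$, with centers $uu^\top\mu_k$ for $\phi_+$ and $0$ for $\phi_-$. We have $u^\top\Omega u=P_n\phi_+^2-P_n\phi_-^2$. Under $P$ the two views are independent given the image. So, with $\hat f$ and $\mu_k$ held fixed,
\[
P\phi_+^2-P\phi_-^2=\E\big(u^\top(g(x)-\mu_y)\big)^2\ge0 .
\]
Using \eqref{eq:Z} twice, we get $P_n\phi_-^2\le(1+\eta)^2P_n\phi_+^2+(2+\eta)Z$, and hence $P_n\phi_+^2\ge(1-2\eta)P_n\phi_-^2-2Z$. Since $P_n\phi_-^2\le\hat a/2$, it follows that $\Omega\succeq-(\eta\hat a+2Z)I$.

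Lemma~\ref{lem:dual} and \eqref{eq:empP} now give
\[
\widehat\cR(\hat f)\ge\cR^\circ(\hat p)-2\hat\omega\hat a-2(7+d^*)\eta m\hat\vartheta\hat a-C\hat\vartheta(\zeta^2+1-\sigma+mZ).
\]
Substitute this in \eqref{eq:basic}. The term $\lambda\cR^\circ(\hat p)$ cancels, and \eqref{eq:hatomega} leaves
\[
\big\{\tau-2(7+d^*)(1+\Lambda)\eta\big\}\hat a\le C\hat\rho+\frac Cm(\zeta^2+1-\sigma+mZ).
\]
The quantity in braces equals $\tau/2$, which proves the claim.

Combining the claim with Step 1, we have in both cases
\begin{equation}\label{eq:onE}
ma\lesssim Y\quad\text{and}\quad V_c+\widehat V_c\lesssim Y+\zeta^2\qquad\text{on }\cE .
\end{equation}
As $\Var(\hat f)\le\min\{V_c,B_2^2\}$, this and \eqref{eq:EY} prove \eqref{eq:var}.

\paragraph{Step 4: the centers are separating.}
Every ideal configuration is separating, by Proposition~\ref{prop:ideal} in case (a) and by hypothesis in case (b). Consequently there is $\varrho>0$, depending only on $(p,d^*,B_1,B_2)$, such that the conditions
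\begin{equation}\label{eq:near}
B_1-\varrho\le\|c_k\|\le B_2\ \text{ for all }k,\qquad \sqrt{\cR_p(c)}\le\sqrt{\cR^\circ(p)}+\varrho
\end{equation}
imply $c_k^\top(c_k-c_l)\ge\varrho$ for all $k\ne l$. Otherwise, counterexamples with $\varrho\to0$ would have a limit point that is ideal and not separating.

For our centers, $\|c_k\|\ge B_1-\sqrt{V_c/p_k}$ and
\[
\Big\|\widehat\Sigma(\hat f)-\sum_kp_kc_kc_k^\top\Big\|_F\le2B_2\widehat V_c^{1/2}+B_2^2\Delta .
\]
By \eqref{eq:basic} and \eqref{eq:Rlip}, $\widehat\cR(\hat f)^{1/2}\le\cR^\circ(p)^{1/2}+B_2^2\Delta+C(\hat\rho/\lambda)^{1/2}$. On $\cE$ all these error terms are $\lesssim\sqrt{Y+\zeta^2}$, by \eqref{eq:onE}. So there is a constant $y_0>0$ such that \eqref{eq:near} holds on $\cE\cap\{Y\le y_0\}$ whenever $\zeta^2\le y_0$.

\paragraph{Step 5: the error of the probe.}
Choose $c_0$ so that $\cK\delta\le c_0$ implies $\zeta^2\le y_0$ and $\zeta\le\varrho/(32B_2)$. On $\cE\cap\{Y\le y_0\}$, Lemma~\ref{lem:probe} and \eqref{eq:onE} give $\E_{\widetilde D_t}\Err(Q_{\hat f})\lesssim Y+M\cK\epsilon_1$. Elsewhere the error is at most one. By Markov's inequality,
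\[
\E\,\Err(Q_{\hat f})\le\P(\cE^c)+\E Y/y_0+C(\E Y+M\cK\epsilon_1).
\]
Together with \eqref{eq:EY}, this is \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:source}}
By Propositions~\ref{prop:ideal} and \ref{prop:source}, Assumptions~\ref{as:aug} and \ref{as:reg}(b) hold for large $n_s$ with a fixed $\gamma$. In both parts $\cK\delta\to0$, and eventually $W\ge W_0$ and $\cK\ge\cK_0$. So \eqref{eq:main} applies with $\chi=0$. In part (i),
\[
\cC/n_s\lesssim n_s^{-\frac{\alpha}{\alpha+d+1}}\log^3n_s,\qquad \cK\epsilon_1\lesssim n_s^{-\frac{\eds}{2(\alpha+d+1)}},
\]
where the constants may now depend on all the fixed parameters. In part (ii), $\cC$ is bounded if $W$ is fixed, and $\cC\lesssim\log^3n_s$ for any $W$. \qed

\section{Proofs of Theorems~\ref{thm:threshold} and \ref{thm:lower}}
Both proofs use the points $x_k=((k-1)/K,0,\dots,0)$ for $k\in[K]$, and $x_0=(1,0,\dots,0)$. They are at least $1/K$ apart. Any map of these $K+1$ points into themselves extends to a $K$-Lipschitz map of the cube, by linear interpolation in the first coordinate. It therefore suffices to define $A_2,\dots,A_m$ on these points. All augmentations below fix $x_1,\dots,x_K$, and the target class probabilities are $p$.

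\subsection{Proof of Theorem~\ref{thm:threshold}}
Number the classes so that $e_1=e_+$. In both domains, an image of class $k\ge2$ is $x_k$, and an image of class $1$ is $x_0$ with probability $q$ and $x_1$ otherwise. Let $A_m(x_0)=x_1$, and $A_i(x_0)=x_0$ for $i<m$. Assumptions~\ref{as:lip} and \ref{as:aug} hold with $\sigma=1$ and $\delta=0$.

The objective depends only on $v_k=f(x_k)$ and $w=f(x_0)$. By Lemma~\ref{lem:net} with $J=K+1$, every $(v,w)\in\Sh^{K+1}$ is attained when $W$ and $\cK$ are large. Put
\[
G=\sum_kp_kv_kv_k^\top-I,\qquad g=\frac{v_1+(m-1)w}m,\qquad \nu=\frac{m-1}{m^2}\|w-v_1\|^2 .
\]
Uniformly in $(v,w)$, the population risk is
\begin{align}
\cL_q(v,w)&=2p_1q\nu+\lambda\|G+p_1q(gg^\top-v_1v_1^\top)\|_F^2\nonumber\\
&=\lambda\cR_p(v)+2p_1q\,\Psi(v,w)+O(q^2),\label{eq:expand}
\end{align}
where $\Psi(v,w)=\nu+\lambda(g^\top Gg-v_1^\top Gv_1)$. The empirical objective is a polynomial in $(v,w)$ and in finitely many empirical frequencies. For fixed $q$ it therefore converges to $\cL_q$ uniformly, almost surely. Hence the distance from the empirical minimizers to the compact set of minimizers of $\cL_q$ tends to zero almost surely.

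\paragraph{Failure of clustering.}
Let $v$ be ideal. Then $Gv_1=(e_+-1)v_1$, and there is $u\perp v_1$ with $\|u\|=\|v_1\|$ and $Gu=(e_--1)u$. Take $w=v_1\cos\theta+u\sin\theta$. Then $\|g\|^2=\|v_1\|^2-\nu$, and the component of $g$ along $u$ has squared length $(m-1)\nu(1+\cos\theta)/2$. Thus
\[
\Psi(v,w)=\nu\Big\{1-\lambda(e_+-1)-\lambda(m-1)\vartheta\,\frac{1+\cos\theta}2\Big\}.
\]
As $\theta\to0$, the quantity in braces tends to $1-\lambda\omega<0$. Fix a small $\theta>0$. By \eqref{eq:expand}, $\min\cL_q<\lambda\cR^\circ(p)$ for all small $q$.

On the other hand, $w=v_1$ gives $\cL_q=\lambda\cR_p(v)\ge\lambda\cR^\circ(p)$. So $\|w-v_1\|$ is bounded away from zero on the minimizers of $\cL_q$. Since $\Var(f)=p_1q'(1-q')\|w-v_1\|^2$ with $q'=q(m-1)/m$, Fatou's lemma proves the first assertion.

\paragraph{Failure of the probe.}
Let $\mathcal M$ be the compact set of pairs $(v,w)$ such that $v$ is ideal and $w$ minimizes $\Psi(v,\cdot)$ over $\Sh$. By \eqref{eq:expand}, a minimizer of $\cL_q$ minimizes $\cR_p$ in $v$, and $\Psi(v,\cdot)$ in $w$, up to $O(q)$. So all limit points of such minimizers as $q\to0$ lie in $\mathcal M$.

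For ideal $v$, up to a positive factor and a term free of $w$, the function $\Psi(v,w)$ equals
\[
w^\top\big(I+\lambda(m-1)G\big)w+2\{\lambda(e_+-1)-1\}\,w^\top v_1 ,
\]
and the coefficient in braces is positive. We claim that $w^\top v_1<0=w^\top v_2$ on $\mathcal M$.

If $d^*=K$ and the classes are balanced, $G$ is a multiple of $I$. A minimizing $w$ is then a negative multiple of $v_1$.

If $d^*>K$, then $G$ has the eigenvalue $e_k-1>-1$ on $v_k$, and $-1$ on the orthogonal complement of $v_1,\dots,v_K$. The part of a minimizing $w$ orthogonal to $v_1$ must lie in this complement, since rotating it there would otherwise lower $\Psi$. So $w^\top v_2=0$. If $w^\top v_1>0$, reversing this component lowers $\Psi$. If $w^\top v_1=0$, a rotation by a small angle $\theta$ towards $-v_1$ lowers the linear term by order $\theta$ and changes the quadratic term by $O(\theta^2)$. This proves the claim.

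By compactness there is $\beta>0$ such that, for all small $q$, every minimizer of $\cL_q$ has $w^\top(v_2-v_1)\ge2\beta$. Fix such a $q\le\beta/(4B_2^2)$. With probability tending to one, $\hat f$ has $w^\top(v_2-v_1)\ge\beta$. Its templates are $\hat\mu_t(2)=v_2$ and $\hat\mu_t(1)=v_1+t(w-v_1)$, where $t$ is the fraction of labeled views of class $1$ that equal $x_0$. Hence
\[
w^\top\big(\hat\mu_t(2)-\hat\mu_t(1)\big)\ge\beta-2B_2^2t .
\]
Since $\E t\le q$, the right side is positive with probability at least $1/2$, and then $x_0$ is misclassified. Thus $\liminf\E\,\Err(Q_{\hat f})\ge p_1q/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $q=\frac18\min\{1,m/(n_s+n_t)\}$. For $j\in\{1,2\}$, define problem $j$ as follows, identically in both domains. An image of class $k\ne j$ is $x_k$. An image of class $j$ is $x_0$ with probability $q$ and $x_j$ otherwise. Set $A_i(x_0)=x_j$ for $i\ge2$. Both problems are admissible.

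A pair of views from class $k$ equals $(x_k,x_k)$ unless the image is $x_0$ and the identity is drawn. This has probability at most $2q/m$. So in each problem the law of the data is within total variation distance $2q(n_s+n_t)/m\le1/4$ of the law for $q=0$. The two laws are thus within $1/2$ of each other. In one of the two problems, $\widehat Q(x_0)$ is therefore wrong with probability at least $1/4$, and the expected error is at least $p_{\min}q/4$.

Next let all augmentations fix $x_0$. Let a target image of class $k\in\{1,2\}$ be $x_0$ with probability $q$ and $x_k$ otherwise, and let the other classes be point masses as before. Every classifier has error at least $p_{\min}q$. With main parts $\{x_k\}$, this problem is admissible for $q=1-\sigma$ if the source equals the target. It is admissible for $q=\epsilon$ if each source class $k$ is the point mass at $x_k$.

The largest of the three lower bounds is at least their mean. \qed

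\section{Auxiliary Lemmas}

\subsection{Relative deviations}
The following variant of the bounds in \cite{srebro} avoids a logarithmic factor for parametric classes.

\begin{lemma}\label{lem:relative}
Let $\Phi$ be a class of $[0,b]$-valued functions that is separable in the supremum norm. Suppose that on any $2n$ points it has a cover of radius $t$ and size at most $N(t)$ in the maximum norm. Then $Z$ in \eqref{eq:Z} satisfies, with an absolute constant $C$,
\[
\E Z\le\frac C{\eta n}\Big\{b^2+\int_{b/\sqrt n}^bt\log\big(1+N(\eta t/14)\big)\,dt\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\theta=\eta/7$, so that $(1+\theta)^3\le1+\eta$. Let $P_n'$ be an independent copy of $P_n$. By Jensen's inequality and symmetry,
\[
\E Z\le2\,\E\sup_\phi\big(P_n'\phi^2-(1+\theta)^3P_n\phi^2\big)_+ .
\]
Writing second moments as integrals of tail probabilities gives
\[
P_n'\phi^2-(1+\theta)^3P_n\phi^2=(1+\theta)^2\int_0^b2t\,D_t(\phi)\,dt,
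\]
where $D_t(\phi)=P_n'\{\phi>(1+\theta)t\}-(1+\theta)P_n\{\phi>t\}\le1$.

Fix $t$, condition on the $2n$ points, and take a cover of radius $\theta t/2$ on them. If $\tilde\phi$ is the element of the cover nearest to $\phi$, then on these points
\[
\mathbf 1\{\phi>(1+\theta)t\}\le\mathbf 1\{\tilde\phi>(1+\theta/2)t\}\le\mathbf 1\{\phi>t\}.
\]
Exchange the $i$th points of the two samples with probability $1/2$, independently in $i$. This preserves the joint law of the samples. Let $u_i,u_i'\in\{0,1\}$ be the values of the middle indicator on the $i$th points after the exchange. Then $nD_t(\phi)\le\sum_iX_i$, where $X_i=u_i'-(1+\theta)u_i$.

For a fixed $\tilde\phi$ the $X_i$ are independent. Let $s=\theta/2$. If $u_i=u_i'$, then $X_i\le0$. Otherwise
\[
\E e^{sX_i}=e^{-s\theta/2}\cosh\big(s(1+\theta/2)\big)\le\exp\big(-s^2+s^2(1+\theta/2)^2/2\big)\le1 .
\]
Summing over the cover and applying Jensen's inequality gives
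\[
\E\sup_\phi D_t(\phi)_+\le\frac{2\log(1+N(\theta t/2))}{\theta n}.
\]
Use this bound for $t\ge b/\sqrt n$, and use $D_t\le1$ for smaller $t$.
\end{proof}

\subsection{Covering numbers of the network class}
We use two published results. A class $t$-shatters points $x_1,\dots,x_N$ if there are levels $r_i$ such that, for every $\varepsilon\in\{\pm1\}^N$, some member $h$ has $\varepsilon_i(h(x_i)-r_i)\ge t$ for all $i$. Let $\mathrm{fat}(t)$ be the largest such $N$.
\begin{itemize}
\item On any $N$ points of $[0,1]^d$, the scalar networks of depth $L$ and norm at most $\cK$ have Rademacher complexity $\E\sup_h\frac1N\sum_i\varepsilon_ih(x_i)\le\cK\sqrt{2(L+2+\log(d+1))/N}$ (\cite{golowich}; \cite[Lemma 2.3]{jiao}).
\item For $0<t\le B$, a class of $[-B,B]$-valued functions has, on any $N$ points, a cover of radius $t$ in the maximum norm whose size has logarithm at most $C(1+\mathrm{fat}(t/4))\log^2(2NB/t)$, with $C$ absolute (\cite{alon}; \cite[Theorem 12.8]{ab}).
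\end{itemize}

\begin{lemma}\label{lem:cover}
For $0<t\le B_2$, with an absolute constant $C$,
\begin{align*}
\log N_1(t)&\le CW(d+LW)\log\big(1+2(L+1)\cK/t\big),\\
\log N_1(t)&\le C\big(1+\cK^2(L+\log d)/t^2\big)\log^2(8nB_2/t).
\end{align*}
\end{lemma}
\begin{proof}
Pad every hidden layer to width $W$, and put $s_l=\max\{\|(H_l,b_l)\|_\infty,1\}$. Replace $(H_l,b_l)$ by $(H_l/s_l,\,b_l/(s_0\cdots s_l))$, and $H_L$ by $s_0\cdots s_{L-1}H_L$. The function is unchanged. Now each hidden layer has norm at most $1$, the last layer has norm at most $\cK$, and all activations lie in $[0,1]$.

Suppose that two such networks differ by at most $\varepsilon$ in each hidden layer and by at most $\cK\varepsilon$ in the last, in the norm $\|\cdot\|_\infty$. By induction their $l$th activations differ by at most $l\varepsilon$, so their outputs differ by at most $(L+1)\cK\varepsilon$. The unit ball of a $k$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^k$, and here $k\le CW(d+LW)$. This proves the first bound.

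On a $t$-shattered set the Rademacher complexity is at least $t$. The first cited result therefore gives $\mathrm{fat}(t)\le2\cK^2(L+2+\log(d+1))/t^2$. The second cited result, with $N=4n$, gives the second bound.
\end{proof}

\end{document}
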